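\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\myref}[1]{\textbf{\nameref{#1}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Simulating Structural Plasticity of the Brain:\\ Lower Bounds for the Partner Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In simulations of structural plasticity, neurons repeatedly search for partners for new synapses.
Czappa et al.\ (JPDC 2023) proved that the adapted Barnes--Hut algorithm takes $O(\log n)$ time per search on a balanced octree of $n$ neurons.
We give nearly matching worst-case lower bounds.
Take a cubic grid of neurons, a Gaussian kernel of fixed width, and update steps with $k\le n^{1-\varepsilon}$ vacancy changes and $k$ searches.
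Every randomized algorithm whose proposals overlap in distribution by a constant with those of the Barnes--Hut algorithm, or of the exact model, needs $\Omega(k\log n/\log\log n)$ amortized accesses to $O(\log n)$-bit words per step, even if it handles the searches jointly.
For larger memory cells, our bound is tight for the Barnes--Hut distribution.
If half of all neurons search, we obtain $\Omega(n\log n/\log\log n)$ on a clustered placement, for algorithms that run the searches separately on a summary in which each neuron affects polylogarithmically many words.
The main tool is a direct-sum theorem for the marked ancestor problem that holds for every constant success probability.
\end{abstract}

\maketitle

\section*{Introduction}
Czappa, Gei{\ss}, and Wolf~\cite{Czappa2023} recently sharpened the analysis of the algorithm with which Rinke et al.~\cite{Rinke2018} simulate the Model of Structural Plasticity (MSP)~\cite{Butz2013}.
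On a balanced octree, this variant of the Barnes--Hut algorithm~\cite{Barnes1986} takes $O(\log n)$ time per searching neuron, $O(n\log n)$ per update step, and $O(n/p\cdot\log n+p)$ on $p$ MPI ranks.
Other work reaches linear time per step with a different approximation that shares work between searches~\cite{Noettgen2022}, or saves communication by moving the search to the data~\cite{Czappa2025}.
We are not aware of a lower bound.

In this paper, we ask how much of the logarithm can be removed.
We fix the kernel width and require only that each proposal overlaps in distribution by a constant with that of the Barnes--Hut algorithm or of the exact MSP.
Memory consists of cells of $b\ge\log n$ bits, and $C$ is a large constant.
\begin{enumerate}
\item On a cubic grid, update steps with $k\le n/b^C$ vacancy changes and $k$ searches cost \emph{every} algorithm $\Omega(k\log(n/k)/\log b)$ amortized memory accesses.
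For $b\ge\log^{1+\varepsilon}n$, the Barnes--Hut algorithm with incremental updates attains this bound.
For $b=\Theta(\log n)$ and $k\le n^{1-\varepsilon}$, at most a factor $O(\log\log n)$ can be gained on its runtime.
\item On a clustered placement with a balanced octree, a full step costs $\Omega(n\log n/\log\log n)$ if, as in~\cite{Czappa2023}, the searches run separately on a summary in which each neuron affects polylogarithmically many words.
\item If ranks keep $b$ bits between steps and are idle until addressed, the first bound also holds for the number of messages.
\end{enumerate}

The closest earlier results are due to Alstrup, Husfeldt, and Rauhe.
They proved that a marked ancestor query takes $\Omega(\log n/\log\log n)$ time under polylogarithmic update time~\cite{AHR1998}, and they gave a lower bound for dynamic nearest neighbor search~\cite{AHR2001}.
Our geometric construction is a reduction in this tradition (see also~\cite{DP2007}), arranged to work on a grid and with the centroids of an octree.
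These bounds concern one query at a time, so they leave open whether $k$ searches can share their work.
The marked ancestor bound also follows from a static bound for many simultaneous queries~\cite{Patrascu2011}, but the lossless derivation~\cite{LSS2020} uses certificates and thus presupposes correct answers.
Our Lemma~\ref{lem:sum} treats $k$ joint queries, each of which may be wrong most of the time.

Its proof builds on the chronogram method~\cite{FS1989} and on cell sampling~\cite{PTW2010,Larsen2012}.
Ko~\cite{Ko2026}, for a different problem, forces the probed cells into the sample and counts the information about the query once for all epochs.
We do both as well, but with one sample of the entire memory, so that probes never have to be attributed to epochs.

We recall the algorithm in \myref{sec:adapted}, construct the inputs in \myref{sec:hard}, and prove the lemma in \myref{sec:joint}.
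The three results follow in \myref{sec:sharp}, \myref{sec:full}, and \myref{sec:parallel}.

\section*{Adapted Barnes--Hut Algorithm}
\label{sec:adapted}
Each neuron $x$ has a fixed position and a weight $w(x)\in\{0,\dots,n\}$, its number of vacant dendritic elements.
We call it \emph{vacant} if $w(x)>0$.
The \emph{grid} consists of the $n=8^h$ neurons at $\{0,\dots,2^h-1\}^3$, so its octree is complete.
An octree box $S$ has a side length $l$, a total weight $w(S)$, and a weighted centroid $c(S)$.
Boxes of weight zero are ignored.

For a searching neuron at $q$, a box meets the Acceptance Criterion (AC) if $l/\|q-c(S)\|<\theta$.
The search unpacks the root and keeps unpacking until it has a list of disjoint boxes, each of which is a leaf or meets the AC.
It picks a box $S$ from this list with probability proportional to
\[ w(S)\cdot\exp\bigl(-\|q-c(S)\|^2/\sigma^2\bigr) \]
and repeats the procedure with $S$ as the root until it has picked a leaf.
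As in~\cite{Czappa2023}, we assume $\theta\le1/\sqrt3$, so a box that contains $q$ never meets the AC.
We include $\theta=0$, which yields the exact MSP.

Initially, all weights are zero.
An \emph{update step of size $k$} assigns new weights to at most $k$ neurons and then names at most $k$ searching neurons.
Proposals do not alter weights by themselves.
A randomized simulator is \emph{$\alpha$-accurate} if, for every sequence of steps, each proposal is within total variation distance $1-\alpha$ of the distribution above.
We assume nothing about the joint distribution of the proposals.

We measure cost in the cell-probe model~\cite{Yao1981}.
The memory has $2^b$ cells of $b\ge\log n$ bits with arbitrary precomputed contents; all logarithms are binary.
A step knows its input, its number, and a random string common to all steps.
Computation and scratch space are free, but only the memory survives the step.
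The cost of a step is the number of distinct cells that it \emph{probes}, i.e., reads or writes.
The \emph{amortized cost} is the limit superior, as the number of steps grows, of the expected cost per step on the worst sequence.
It is a lower bound on the runtime of a machine with $b$-bit words.

\section*{A Hard Placement of Vacancies}
\label{sec:hard}
We want the search to find the highest marked node on a path of a tree, whatever $\theta$ is.
Assume an integer $m\ge1$ and set, for $0\le j\le m$,
\[ \lambda_j=2\cdot8^{2m-j},\qquad D=4\lambda_0=8^{2m+1},\qquad z_j=2\lambda_j^2/D=64^{m-j}. \]
Note that $z_j\le\lambda_j/2$ and $\lambda_m^2=D/2$.
For binary strings $v$ of length $j\le m$ and $u$ of length $m$, we define the grid points
\[ x_v=(\xi_v,\lambda_j,z_j),\qquad q_u=(\xi_u,0,D),\qquad\text{where }\xi_v=\sum_{i=1}^{j}v_i\lambda_{i-1}. \]
Let $G_v$ be the set of all $x_{v'}$ such that $v$ is a prefix of $v'$.
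It lies in the octree box $K_v=[\xi_v,\xi_v+2\lambda_j)\times[0,2\lambda_j)^2$.
For $j<m$, the point $x_v$ and the boxes $K_{v0}$ and $K_{v1}$ lie in three different children of $K_v$.
Consequently, $K_v$ contains no point $x_{v'}$ outside $G_v$.

We call the octree boxes of side length $4D$ \emph{regions}.
Each has $8^{6m+5}$ neurons and may hold its own translated copy of the construction.
Assume that all weights are $0$ or $1$, that only neurons of the form $x_v$ are vacant, and that $q_u$ searches in a region where $x_u$ is vacant.
Let $v^*$ be the shortest prefix of $u$ for which $x^*=x_{v^*}$ is vacant.

We compare distances by means of
\[ f(y)=\|q_u-y\|^2-D^2=(y_1-\xi_u)^2+y_2^2-y_3(2D-y_3). \]
Let $v$ be a prefix of $u$ of length $j$, so that $0\le\xi_u-\xi_v\le\frac87\lambda_j$.
If $j<m$, let $\bar v$ be the child of $v$ that is not a prefix of $u$.
Then:
\begin{align}
f(y)&\le(2\lambda_j)^2+\lambda_j^2=5\lambda_j^2 &&\text{for }y\in\conv G_v,\label{eq:own}\\
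f(x_v)&\le\bigl(\tfrac{64}{49}+1-4+\tfrac14\bigr)\lambda_j^2\le-\lambda_j^2,\label{eq:mark}\\
f(y)&\ge-2Dz_{j+1}=-\lambda_j^2/16 &&\text{for }y\in\conv(G_{v0}\cup G_{v1}),\label{eq:below}\\
f(y)&\ge(\tfrac34\lambda_j)^2-\lambda_j^2/16=\lambda_j^2/2 &&\text{for }y\in\conv G_{\bar v}.\label{eq:other}
\end{align}

Now consider a list that is built from a root containing $x^*$.
Let $S$ be its box that contains $x^*$, and let $S'$ be any other of its boxes.
Since $S$ does not contain the searching neuron, it lies in the same region.
The box $S'$ either lies in this region or is disjoint from it.
In the former event it contains a vacant $x_e$, and $e$ is not a prefix of $v^*$.
This leaves three cases.

\emph{The string $e$ branches off $v^*$} after a common prefix $v$ of length $j$.
Then $x_e$ and $x^*$ lie in different children of $K_v$.
As $S$ and $S'$ are disjoint, neither contains $K_v$, so each lies within one of these children.
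Equation~\eqref{eq:own} for the child of $v$ towards $u$ and Equation~\eqref{eq:other} give
\[ f(c(S'))-f(c(S))\ge\lambda_j^2/2-5\lambda_j^2/64\ge\lambda_m^2. \]

\emph{The string $e$ extends $v^*$}, which has length $j<m$.
Again, $S$ and $S'$ lie within different children of $K_{v^*}$, and now $c(S)=x^*$.
By Equations~\eqref{eq:mark} and~\eqref{eq:below}, the difference is at least $\frac{15}{16}\lambda_j^2\ge\lambda_m^2$.

\emph{The box $S'$ is disjoint from the region.}
Then some coordinate separates the two.
The searching neuron and all vacant neurons have coordinates in $[0,D]$ modulo $4D$.
Hence $\|q_u-c(S')\|\ge3D$, whereas $\|q_u-c(S)\|\le\sqrt3D$.

For later use, we allow the searching neuron to be anywhere in $q_u+[0,\frac1{16})^3$, which moves it by less than $1/8$.
In the first two cases, this changes the difference of the squared distances by at most $\frac14\|c(S)-c(S')\|\le D/4$.
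In all three cases, a difference of at least $D/4$ remains.
Because $w(S)\ge1$ and the total weight is at most $n$, the search picks a box other than $S$ with probability at most $n\exp(-D/(4\sigma^2))$.
It makes fewer than $n$ picks, and we arrive at the following statement.

\begin{lemma}\label{lem:geo}
Under the assumptions above and for every $0\le\theta\le1/\sqrt3$, a neuron in $q_u+[0,\frac1{16})^3$ proposes a synapse to $x^*$ with probability at least $1-n^2\exp(-D/(4\sigma^2))$.
\end{lemma}

\section*{A Lower Bound for Joint Searches}
\label{sec:joint}
We now set the geometry aside and bound the cost of finding marked ancestors in $k$ trees at once.
We write $H$ for entropy and $I$ for mutual information, and we use their standard properties~\cite{CT2006}.

Assume $0<\beta\le1$ and integers $L\le b$ and $B=2^g\ge b^{16}$ with $L\ge600/\beta^3$ and $g\ge60/\beta$.
Take $k$ complete $B$-ary trees with levels $0,\dots,L$.
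Every non-root node is marked independently with probability $1/L$, and $X_i$ denotes the $kB^i$ marks on level $i$.
The finite random variable $X$ consists of all marks and of further data independent of them, including a random string $R$.
We write $Y_i$ for $X$ without $X_i$.
The memory $M$ is a function of $X$.

Independently of $X$, the query $Q$ selects a uniformly random root-to-leaf path in each tree.
Thus its digits $Q_{r,i}$, for trees $r\le k$ and levels $1\le i\le L$, are independent and uniform on $B$ values.
A deterministic procedure sees $R$ and $Q$, adaptively probes a set $P$ of cells, and names at most one level for each tree.
We require two properties:
\begin{itemize}
\item[(A)] For all $r$ and $i$: given that the node on level $i$ is the only marked one on the path in tree $r$, the procedure names $i$ for this tree with probability at least $\beta$.
\item[(B)] For all $i$: some memory $M_i$, determined by $Y_i$, differs from $M$ in at most $kb^4B^i$ cells in expectation.
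\end{itemize}
We want to establish that $t=\E|P|$ is at least $\beta kL/20$, so we may assume $t\le kb$.
The plan is to hide $P$ in a random sample of cells.
Each probe leaks at most $g$ bits about $Q$, whereas accuracy forces a leak of $\Omega(\beta g)$ bits per digit on average.

\paragraph{Hiding the probes}
Let $\Gamma_0$ contain each address with probability $1/B$, independently of everything else, and set $\Gamma=\Gamma_0\cup P$.
Given $X$ and $Q$, the set $\Gamma$ is distributed as $\Gamma_0$ conditioned on containing $P$.
Its Kullback--Leibler divergence from $\Gamma_0$ is therefore $|P|\cdot g$, and so $I(Q;X,\Gamma)=I(Q;\Gamma\mid X)\le tg$.
With $\Xi_{r,i}=(X,\Gamma,Q_{r,1},\dots,Q_{r,i-1})$, the chain rule and the independence of the digits give
\begin{equation}\label{eq:budget}
\sum_{r,i}I(Q_{r,i};\Xi_{r,i})\le tg.
\end{equation}

Next, let $\Pi=(R,\Gamma,M|_\Gamma)$, where $M$ refers to the contents before the procedure runs.
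The answers are a function of $\Pi$ and $Q$.
For each value $(\rho,W,\mu)$ of $\Pi$, we have
\[ \Pr[\Pi=(\rho,W,\mu)\mid X,Q]=\mathbf 1[R=\rho,\ M|_W=\mu]\cdot\kappa(\rho,W,\mu,Q). \]
To compute $\kappa$, run the procedure on $\rho$ and $Q$ with cell contents taken from $\mu$.
If it leaves $W$, then $\kappa=0$.
If it probes $s$ cells, all in $W$, then $\kappa=B^{s-|W|}(1-1/B)^{2^b-|W|}$.
The first factor does not involve $Q$, and the second does not involve $X$.
Hence \emph{$X$ and $Q$ remain independent given $\Pi$.}

We call a node on level $i$ \emph{cleared} if the probability that it is marked, given $(\Pi,Y_i)$, is less than $(1-\beta/2)/L$.
By the independence just shown, this probability does not change if we also condition on $Q$.

\paragraph{The paths meet many cleared nodes}
Fix a tree $r$.
Let $Z_i$ be the mark on level $i$ of its path, and let $E_{r,i}$ be the event that this node is cleared.
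Let $O_i$ be the event that the procedure names $i$, and let $F_i$ be the event that $Z_j=0$ for all $j\ne i$.
All three events are determined by $(\Pi,Y_i,Q)$, and $\varphi=\Pr[F_i]=(1-1/L)^{L-1}>1/3$.
Property (A) yields
\begin{align*}
\frac{(1-\beta)\varphi}{L}&\ge\Pr[F_i,\ Z_i=1,\ \neg O_i]
\ge\frac{1-\beta/2}{L}\cdot\Pr[F_i,\ \neg O_i,\ \neg E_{r,i}]\\
&\ge\frac{1-\beta/2}{L}\cdot\bigl(\varphi-\Pr[O_i]-\Pr[E_{r,i}]\bigr).
\end{align*}
It follows that $\Pr[O_i]+\Pr[E_{r,i}]\ge\varphi\beta/2\ge\beta/6$.
The events $O_i$ are disjoint, so
\begin{equation}\label{eq:many}
\sum_i\Pr[E_{r,i}]\ge\beta L/6-1.
\end{equation}

\paragraph{Few siblings are cleared}
Fix a level $i$.
Let $V$ be the set of the $kB$ nodes on this level whose parents lie on the paths, and let $X_V$ be their marks.
We split the sample into $A=(\Gamma_0,M|_{\Gamma_0})$ and $A'=(P,M|_P)$.
Since $\Pi$ is a function of $(R,A,A')$ and $R$ is part of $Y_i$,
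\[ I(X_V;\Pi\mid Y_i,Q)\le I(X_V;A\mid Y_i,Q)+H(A'). \]
A list of $\nu$ addresses with their contents has a prefix-free encoding of at most $3b\nu+1$ bits.
Thus $H(A')\le3bt+1\le3kb^2+1$.

Given $Y_i$ and $\Gamma_0$, we can describe $A$ by listing the cells of $\Gamma_0$ in which $M$ differs from $M_i$.
By (B), their expected number is at most $kb^4B^{i-1}$, so
\[ I(X_i;A\mid Y_i)\le3kb^5B^{i-1}+1. \]
Only a $B^{-(i-1)}$ fraction of this information concerns $V$.
To see this, number the nodes on level $i-1$ of each tree, and shift the $k$ parents by a common offset modulo $B^{i-1}$.
The shifted copies of $V$ partition level $i$, and each has the same distribution as $V$.
Their marks are independent given $Y_i$, so their mutual informations with $A$ add up to at most $I(X_i;A\mid Y_i)$.
Because $Q$ is independent of $(X,A)$, averaging gives $I(X_V;A\mid Y_i,Q)\le3kb^5+1$.
Together,
\begin{equation}\label{eq:info}
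I(X_V;\Pi\mid Y_i,Q)\le4kb^5.
\end{equation}

Given $(Y_i,Q)$, the marks in $V$ are independent.
The left side of Equation~\eqref{eq:info} is therefore at least the expected sum, over the nodes of $V$, of the divergence of the posterior mark distribution from the prior.
By Pinsker's inequality, a cleared node contributes at least $(\beta/(2L))^2$.
If $N_{r,i}$ counts the cleared nodes of $V$ in tree $r$, we get $\sum_r\E N_{r,i}\le16kb^7/\beta^2$.
We apply Markov's inequality with $\sqrt B\ge b^8$ and sum over the $L\le b$ levels:
\begin{equation}\label{eq:few}
\sum_{r,i}\Pr[N_{r,i}>\sqrt B]\le16k/\beta^2.
\end{equation}

\paragraph{Comparing the two counts}
The variable $\Xi_{r,i}$ determines $\Pi$, $Y_i$, and the node on level $i-1$ of the path in tree $r$.
It thus determines which children of this node are cleared.
Let $\pi_{r,i}$ be the probability that $E_{r,i}$ occurs and $N_{r,i}\le\sqrt B$.
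Spending one bit on whether this happens, we obtain
\[ H(Q_{r,i}\mid\Xi_{r,i})\le1+\pi_{r,i}\cdot g/2+(1-\pi_{r,i})\cdot g, \]
that is, $I(Q_{r,i};\Xi_{r,i})\ge\pi_{r,i}\cdot g/2-1$.
Equations~\eqref{eq:budget}, \eqref{eq:many}, and~\eqref{eq:few} now give
\[ t\ge\frac12\sum_{r,i}\pi_{r,i}-\frac{kL}{g}
\ge k\cdot\Bigl(\frac{\beta L}{12}-\frac12-\frac8{\beta^2}-\frac Lg\Bigr). \]
Our assumptions make both $1/2+8/\beta^2$ and $L/g$ at most $\beta L/60$, which completes the calculation.

\begin{lemma}\label{lem:sum}
With the parameters assumed above, every procedure that satisfies (A) and (B) probes at least $\beta kL/20$ cells in expectation.
\end{lemma}

\section*{A Sharp Bound per Update Step}
\label{sec:sharp}
We combine the two lemmas.
Assume an $\alpha$-accurate simulator on the grid, and assume $n\ge C$, $n/k\ge b^C$, and $\sigma\le(n/k)^{1/7}$, where $C$ is sufficiently large in terms of $\alpha$.
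We set $\beta=\alpha/2$, $g=\lceil16\log b\rceil$, and $m=gL+1$, with $L$ maximal subject to $k\cdot8^{6m+5}\le n$.
Then the grid has at least $k$ regions, and
\[ \frac{\log(n/k)}{400\log b}\le L\le b. \]
In particular, the parameters meet the assumptions of Lemma~\ref{lem:sum}.
The maximality of $L$ also gives $4D>(n/k)^{1/3}\,2^{-6g}$, and hence
\[ \frac{D}{4\sigma^2}\ge\frac{(n/k)^{1/21}}{1024\,b^{96}}\ge3b. \]
The failure probability in Lemma~\ref{lem:geo} is therefore at most $1/n$, and the simulator proposes $x^*$ with probability at least $\alpha-1/n\ge\beta$.

We embed one tree in each of $k$ regions.
The nodes on level $i$ are the binary strings $v$ of length $gi$, and the mark of $v$ is the weight of $x_v$.
The path to a leaf $v$ is queried by letting $q_{v0}$ search.
The first $2^m$ steps make all $x_u$ with $|u|=m$ vacant in these regions.
Then $J$ rounds of two steps follow, where $J$ is large and even.
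In round $\tau$, with $i=(\tau\bmod L)+1$:
\begin{itemize}
\item The first step redraws, in each tree, the mark of node number $\lfloor\tau/L\rfloor\bmod B^i$ on level $i$. The new mark is $1$ with probability $1/L$.
\item The second step queries a uniformly random path in each tree.
\end{itemize}
All these choices are independent.
We call the last $LB^i$ rounds up to and including $\tau$ the \emph{$i$-th window} of $\tau$.
Within it, every mark on level $i$ is redrawn.

Let $T>0$ be an upper bound on the amortized cost.
We may assume $T\le kb$, since $kb$ exceeds the bound we are after.
For large $J$, the expected total cost is at most $3JT$.
Let $s_\tau$ be the expected cost of the second step of round $\tau$, and let $W_{\tau,i}$ be that of its $i$-th window.
Averaged over the last $J/2$ rounds, $s_\tau$ is at most $6T$, and $W_{\tau,i}$ is at most $6TLB^i$.
Thus one of these rounds satisfies
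\[ s_\tau+\sum_{i=1}^{L}\frac{W_{\tau,i}}{L^2B^i}\le12T. \]

We apply Lemma~\ref{lem:sum} to the second step of this round.
The variable $X$ comprises all earlier inputs and the random string $R$.
We may take $R$ to be finite, because a simulator has only finitely many deterministic behaviors on $J$ rounds.
A proposal to $x_v$ with $|v|=gi$ counts as naming level $i$, so (A) holds.
For (B), let $M_i$ be the memory at the start of the $i$-th window.
All current marks on level $i$ were drawn later, so $Y_i$ determines $M_i$.
The expected number of cells written since then is at most $W_{\tau,i}\le12TL^2B^i\le kb^4B^i$.
We conclude that $12T\ge s_\tau\ge\beta kL/20$.

\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1]$ there is a constant $C$ with the following property.
Let $n\ge C$, $b\ge\log n$, $1\le k\le n/b^C$, $0<\sigma\le(n/k)^{1/7}$, and $0\le\theta\le1/\sqrt3$.
Every $\alpha$-accurate simulator for update steps of size $k$ on the grid has amortized cost at least
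\[ \frac{k\log(n/k)}{C\log b}, \]
even if all weights are $0$ or $1$.
\end{theorem}

We next check how close the algorithm of~\cite{Czappa2023} comes for a fixed $\theta>0$.
Each node stores $w(S)$ and $\sum_{x\in S}w(x)\,x$ in $O(\log n)$ bits, so that an assignment updates one node per level.
A node that a search unpacks is either the current root, which happens at most once per level, or has its centroid within $l/\theta$ of $q$, which holds for at most $(2/\theta+2)^3$ boxes per level.
A search thus reads $O(1)$ nodes per level, and a step takes $O(k\log n)$ time.

To exploit larger cells, we use the standard blocking of a tree.
We cut the octree into layers of $s=1+\lfloor\frac13\log(b/\log n)\rfloor$ levels, so that each subtree within a layer fits into $O(1)$ cells.
An assignment or search enters such a subtree only through its root, and therefore touches $O(1)$ cells per layer.
The layers that begin at depth at most $\log_8k$ contain $O(k)$ subtrees altogether, and there are at most $1+\log(n/k)/(3s)$ other layers.
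The cost per step is $O(k+k\log(n/k)/s)$.
If $b\ge\log^{1+\varepsilon}n$, then $s=\Theta(\log b)$.
In the range of Theorem~\ref{thm:main}, and for such $b$ and fixed $\alpha$ and $\theta>0$, the optimal amortized cost is thus
\[ \Theta\bigl(k\log(n/k)/\log b\bigr). \]

\section*{Update Steps in Which Most Neurons Search}
\label{sec:full}
For $k=\Theta(n)$, counting distinct cells per step cannot give a superlinear bound, because the whole octree has $O(n)$ words.
Here, we bound the algorithms that are organized like the one in~\cite{Czappa2023}.

A \emph{two-phase algorithm with exponent $a\ge1$} first computes, free of charge, a summary from the current weights and its random string.
The summary has cells and addresses of at most $\log^an$ bits, and changing one weight changes at most $\log^an$ cells.
Afterwards, each search runs on its own, does not write, and pays for the cells that it reads.
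On an octree of logarithmic height, this covers every choice of polylogarithmically many bits per node that are computed from the neurons inside the node, such as centroids or higher moments.

Assume fixed $\alpha$, $a$, $\sigma$, and $\theta$, and let $L$ be large.
We set $\beta=\alpha/2$, $b=\lceil L^{2a}\rceil$, $g=\lceil16\log b\rceil$, and $m=gL+1$.
We start with a single region and its $n_0=8^{6m+5}$ grid neurons.
Then we replace each of the $B^L$ query neurons $q_{v0}$ by a cluster of $n_0$ neurons of weight zero, arranged as a cubic grid in $q_{v0}+[0,\frac1{16})^3$.
At least half of the resulting $n$ neurons belong to clusters.
Both $\log n$ and the height of the octree are $\Theta(m)=\Theta(L\log L)$.
For large $L$, we thus have $\log^an\le b$ and $L=\Theta(\log n/\log\log n)$, and the failure probability in Lemma~\ref{lem:geo} is below $\alpha/2$.

We apply Lemma~\ref{lem:sum} with $k=1$, with marks embedded as before and all $x_u$ with $|u|=m$ vacant.
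The query selects a cluster, and $R$ additionally selects a uniformly random neuron in it.
Property (A) holds as before.
For (B), let $M_i$ be the summary after all marks on level $i$ are set to zero; it differs from $M$ in at most $bB^i$ cells.
Hence, for some setting of the marks, the cluster neurons need at least $\alpha L/40$ probes on average.
We let all of them search.

\begin{theorem}\label{thm:full}
Fix $\alpha\in(0,1]$, $a\ge1$, $\sigma>0$, and $0\le\theta\le1/\sqrt3$.
For infinitely many $n$, there is a placement of $n$ neurons with an octree of height $O(\log n)$ on which every $\alpha$-accurate two-phase algorithm with exponent $a$ makes $\Omega(n\log n/\log\log n)$ expected probes in some update step.
\end{theorem}

The linear-time method of~\cite{Noettgen2022} lies outside this class, since its searches are not separate.

\section*{Complexity in the Parallel Case}
\label{sec:parallel}
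If each probe takes constant time, Theorem~\ref{thm:full} gives $\Omega(n/p\cdot\log n/\log\log n)$ time on $p$ ranks, even if the summary is replicated for free.
For two-phase algorithms, the first term of the bound $O(n/p\cdot\log n+p)$ is therefore optimal up to a factor $O(\log\log n)$.
The second term stems from giving every rank the upper portion of the octree.
Czappa et al.\ drop it for practical purposes, because the measured times grow like $\log p$.
We now determine what it costs to do without large replicated data.

Assume that the neurons are assigned to $p\le n$ ranks in any fixed way, and that each rank keeps at most $b\ge\log n$ bits between steps.
A rank is idle during a step unless it owns a neuron named in the input or receives a message.
A wake-up by a fixed schedule counts as a message.
Messages may have any size and arrive within the step.

We can simulate such a system in the cell-probe model by storing the state of each rank in one cell and probing this cell when the rank wakes up.
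The cost of a step is at most $2k$ plus the number of messages.
After enlarging $C$, the term $2k$ is at most half of the bound in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:messages}
Under the assumptions of Theorem~\ref{thm:main}, with a larger constant $C$, every $\alpha$-accurate system of this kind sends $\Omega(k\log(n/k)/\log b)$ amortized messages per step.
\end{theorem}

For $k\le n^{1-\varepsilon}$, a constant number of messages per assignment or search thus requires $n^{\Omega(1)}$ bits of memory per rank.
Conversely, let $\theta>0$ be fixed and $b\ge\max(n/p\cdot\log n,\ \log^{1+\varepsilon}n)$.
We can spread the blocked subtrees over the ranks with $O(b)$ bits each, and every assignment or search then needs $O(\log n/\log b)$ messages.
Consider weak scaling with a constant number of neurons per rank, such as the $5000$ of~\cite{Rinke2018}, and a polylogarithmic memory bound of at least $\log^{1+\varepsilon}n$ bits.
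On the grid and for $k\le n^{1-\varepsilon}$, the optimal amortized number of messages per step is then $\Theta(k\log p/\log\log p)$.

\section*{Conclusion}
We have shown that the logarithmic cost per search proved in~\cite{Czappa2023} is nearly optimal in the worst case.
For steps of size $k\le n^{1-\varepsilon}$ on a grid, neither joint processing, nor precomputation, nor a constant loss of accuracy gains more than a factor $O(\log\log n)$.
For full steps, the same holds within the class of two-phase algorithms.
Whether the factor $\log\log n$ can be gained with $O(\log n)$-bit words remains open, and our results give no superlinear bound for unrestricted algorithms on full steps.

These are statements about asymptotic worst cases.
The constants are far too large to matter at the size of a human brain.
Moreover, the hard inputs prescribe the vacancies and force synapses that are much longer than $\sigma$.
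A simulator that cuts off the kernel, or that relies on a vacant dendrite being nearby, can therefore still be faster.

\begin{thebibliography}{99}
\bibitem{AHR1998} S.~Alstrup, T.~Husfeldt, T.~Rauhe. Marked ancestor problems. In \emph{FOCS}, 1998.
\bibitem{AHR2001} S.~Alstrup, T.~Husfeldt, T.~Rauhe. A cell probe lower bound for dynamic nearest-neighbor searching. In \emph{SODA}, 779--780, 2001.
\bibitem{Barnes1986} J.~Barnes, P.~Hut. A hierarchical $O(N\log N)$ force-calculation algorithm. \emph{Nature} 324:446--449, 1986.
\bibitem{Butz2013} M.~Butz, A.~van Ooyen. A simple rule for dendritic spine and axonal bouton formation can account for cortical reorganization after focal retinal lesions. \emph{PLoS Comput.\ Biol.} 9(10), 2013.
\bibitem{CT2006} T.~M.~Cover, J.~A.~Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{Czappa2023} F.~Czappa, A.~Gei{\ss}, F.~Wolf. Simulating structural plasticity of the brain more scalable than expected. \emph{J.\ Parallel Distrib.\ Comput.} 171:24--27, 2023.
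\bibitem{Czappa2025} F.~Czappa, M.~Kaster, F.~Wolf. I like to move it -- computation instead of data in the brain. Preprint, 2025.
\bibitem{DP2007} E.~D.~Demaine, M.~P\u{a}tra\c{s}cu. Tight bounds for dynamic convex hull queries (again). In \emph{SoCG}, 2007.
\bibitem{FS1989} M.~L.~Fredman, M.~E.~Saks. The cell probe complexity of dynamic data structures. In \emph{STOC}, 345--354, 1989.
\bibitem{Ko2026} Y.~K.~Ko. A tight superlogarithmic cell-probe bound for a dynamic Boolean problem. arXiv:2612.38361, 2026.
\bibitem{Larsen2012} K.~G.~Larsen. The cell probe complexity of dynamic range counting. In \emph{STOC}, 85--94, 2012.
\bibitem{LSS2020} K.~G.~Larsen, J.~L.~Starup, J.~Steensgaard. Further unifying the landscape of cell probe lower bounds. arXiv:2008.05145, 2020.
\bibitem{Noettgen2022} H.~N\"ottgen, F.~Czappa, F.~Wolf. Accelerating brain simulations with the fast multipole method. In \emph{Euro-Par}, 2022.
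\bibitem{PTW2010} R.~Panigrahy, K.~Talwar, U.~Wieder. Lower bounds on near neighbor search via metric expansion. In \emph{FOCS}, 805--814, 2010.
\bibitem{Patrascu2011} M.~P\u{a}tra\c{s}cu. Unifying the landscape of cell-probe lower bounds. \emph{SIAM J.\ Comput.} 40(3):827--847, 2011.
\bibitem{Rinke2018} S.~Rinke, M.~Butz-Ostendorf, M.-A.~Hermanns, M.~Naveau, F.~Wolf. A scalable algorithm for simulating the structural plasticity of the brain. \emph{J.\ Parallel Distrib.\ Comput.} 120:251--266, 2018.
\bibitem{Yao1981} A.~C.~Yao. Should tables be sorted? \emph{J.\ ACM} 28(3):615--628, 1981.
\end{thebibliography}
\end{document}
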